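# Additive Dalenius Leakage and Universal Fuzzy Extractors from Obfuscation and Short Sketches

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bordenabe and Smith showed that the $g$-leakage of a secret equals the min-entropy leakage of a correlated secret. Their equivalence preserves ratios of guessing probabilities, but not differences. We give an additive form for efficient adversaries, assuming indistinguishability obfuscation and one-way functions. Let $g$ be efficiently estimable from an $s$-bit random sketch of the secret, and let $\lambda$ be the security parameter. We construct a public string that releases a second secret to any guess whose gain clears a threshold. Every polynomial-size attack on this string yields a list of $2^{s^2\mathrm{poly}(\lambda)}$ guesses that nearly reaches the threshold on every secret where the attack works. Nothing is assumed about the prior or the channel. It follows that, over polynomially many independent runs, every efficiently computable gain function is realized additively, with vanishing error, by a correlated secret. We also obtain a single fuzzy extractor for all $n$-bit sources with fuzzy min-entropy $n^\epsilon$ at a Hamming radius slightly larger than the corrected radius $r$. At radius exactly $r$, entropy $r^{4/5}n^\epsilon$ suffices. For $r=n/4$, we show that polynomial-size black-box reductions need entropy $\Omega(n^{2/3})$.**

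***Index Terms*—Dalenius leakage, gain functions, obfuscation, fuzzy extractors.**

## I. Introduction

A leak about one secret can harm another. Bordenabe and Smith [1] used this *Dalenius leakage* to justify arbitrary gain functions. For every gain function $g$ and every prior on a secret $Y$, they found a correlated secret $X$ whose min-entropy leakage equals the $g$-leakage of $Y$.

Their construction divides all guessing probabilities by a normalizing constant, which can be as large as the number of guesses. It therefore does not show that a higher $g$-vulnerability ever causes a substantial breach. The additive question is left unresolved in [1, Section VI].

For example, let $Y$ be a register holding one private bit for each of $n$ people. The bits are correlated in ways that we do not know. An agency is choosing between two releases:

| Release | What an observer can do |
|---|---|
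| $D$ | Almost always guess 90% of the bits |
| $C$ | Guess 85% of the bits with probability at most $2^{-n^{0.01}}$ |

If $g$ is the fraction of correct bits, the secret constructed in [1] is guessed with probability at most $2^{1-n}$ under either release.

We would like a breach of the kind exhibited by Dwork and Naor [2]: a public note that reveals a password to anyone who sees $D$, and hides it from anyone who sees only $C$. Against unbounded adversaries such a note need not exist. We show that, for large $n$, it exists against efficient adversaries. Its author needs $Y$, but needs to know neither the prior nor the channels.

Our positive results assume indistinguishability obfuscation (iO) and one-way functions, both secure against polynomial-size circuits. The contributions are as follows.

- For gain functions with efficient $s$-bit sketches, we construct a *lock* and prove that every efficient attack on it is explained by a list of $2^{s^2\mathrm{poly}(\lambda)}$ guesses. The theorem holds for each secret individually, so it covers all correlations and all channels (Section IV).
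- For these gain functions we obtain a correlated secret whose computational Bayes vulnerability lies, up to $O(1/\lambda)$, between the one-try and many-try $g$-vulnerabilities. Over polynomially many independent runs the two bounds meet, for every efficiently computable $g$ (Section V).
- We construct fuzzy extractors that work for all sources with enough fuzzy min-entropy, in any efficiently sketchable metric. To our knowledge, such universality previously required virtual grey-box or stronger obfuscation. Our construction trades entropy against slack in the radius, and we prove that black-box reductions cannot eliminate both costs (Section VI).

Section II reviews background, and Section III defines locks. Section VII compares our results with earlier work, and Section VIII lists open problems.

## II. Technical Background

### A. Vulnerability and refinement

A secret $Y$ has prior $\psi$ on a finite set $\mathcal Y$, and a channel $C$ maps it to an output $Z$. For a gain function $g:\mathcal W\times\mathcal Y\to[0,1]$, the *posterior $g$-vulnerability* [3] is

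$$V_g[\psi,C]=\sum_z\max_w\sum_y\psi_yC_{yz}\,g(w,y).$$

The *$K$-try vulnerability* $V_g^{K}[\psi,C]$ is defined in the same way, except that a guess is a list of at most $K$ elements of $\mathcal W$ and earns the gain of its best element.

We write $C\sqsubseteq_\circ D$ if $D=CR$ for some channel $R$. By the Coriaceous Theorem [4], [5], this holds exactly when $V_g[\psi,C]\ge V_g[\psi,D]$ for all $\psi$ and $g$. We write $\psi^n$ and $C^n$ for $n$ independent secrets and $n$ independent runs.

### B. Cryptographic assumptions

An *indistinguishability obfuscator* [6] is a probabilistic polynomial-time algorithm $\mathsf{iO}$ that, given $1^\lambda$ and a circuit, outputs a circuit computing the same function. Its security requirement is as follows. For each polynomial $q$, one negligible function bounds the advantage of every size-$q$ circuit in distinguishing $\mathsf{iO}(P)$ from $\mathsf{iO}(P')$, whenever $P$ and $P'$ compute the same function and have the same size, at most $q$. Jain, Lin, and Sahai [7] construct iO from well-studied assumptions.

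*Assumption A:* iO for all circuits and one-way functions exist, both secure against polynomial-size circuits.

*Theorem 2.1 (Bitansky, Paneth, and Wichs [8]):* Under Assumption A, one can efficiently sample a circuit $f$ on $\{0,1\}^\lambda$ that is injective except with negligible probability, such that polynomial-size circuits recover a uniform $\alpha$ from $(f,f(\alpha))$ with only negligible probability.

The phrase "for large $\lambda$" means beyond a bound that depends only on these primitives and on the polynomials in the statement. The bound never depends on a prior or a channel.

### C. Probabilistic tools

Logarithms and entropies are in bits. By Hoeffding's inequality, an average of $m$ independent $[0,1]$ variables exceeds its mean by $u$ with probability at most $e^{-2mu^2}$. The same bound holds for sampling without replacement. The expected maximum of $K$ such centered averages is at most $\sqrt{(\ln K)/2m}$. By Pinsker's inequality, squared total variation distance is at most half the relative entropy.

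## III. Sketches and Locks

Fix a polynomial $N=N(\lambda)\ge\lambda$. We take $\mathcal Y\subseteq\{0,1\}^N$ and $\mathcal W=\{0,1\}^N$, padding shorter strings.

*Definition 3.1:* A gain function $g$ has an *$s$-bit sketch*, where $1\le s\le N$, if

$$g(w,y)=\sum_{e\in\{0,1\}^s}S_{ye}\,\gamma(w,e)$$

for a channel $S$ sampled by a circuit with at most $N$ gates, and a $[0,1]$-valued *score* $\gamma$ computed by a circuit with at most $N$ gates.

We write $S_y$ for row $y$ of $S$. The sketch may be far shorter than the secret and the guess.

*Example 3.1:* Let $y=(y_1,\dots,y_n)$ be a database, with $n$ a power of two. Let the sketch be $(i,y_i)$ for a uniform $i$. Then $g$ can be any efficiently computable average over records, such as the accuracy of a reconstruction or of a classifier $w$. The register of Section I has $s=1+\log n$.

Throughout the paper, we put

$$\delta=1/\lambda,\qquad t=\lambda^3,\qquad \ell=\lambda t=\lambda^4,\qquad k=s^2\lambda^{17}.$$

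Let $\tau\in[0,1]$ be a rational of at most $N$ bits, and let $x\in\{0,1\}^\lambda$. A *block* is a sequence of $t$ sketches. A guess $w$ *passes* a block if its average score on the block is at least $\tau$.

For a sequence $\mathbf e=(e_{bj})_{b\le\lambda,\,j\le t}$ of $\lambda$ blocks, let $P_{\mathbf e}$ be the circuit that outputs $x$ if its input passes every block, and $\bot$ otherwise. Let $P_\bot$ always output $\bot$. We pad both to a fixed polynomial size, large enough for the circuits in the proof of Lemma 4.1. This size does not depend on the adversary.

*Definition 3.2:* $\mathsf{Lock}(y,\tau,x)$ draws the $\ell$ entries of $\mathbf e$ independently from $S_y$ and outputs $\mathsf{iO}(P_{\mathbf e})$. We write $\mathsf{Null}$ for $\mathsf{iO}(P_\bot)$.

*Lemma 3.1:* For fixed $w$ and $y$ with $g(w,y)\ge\tau+\delta$, the lock outputs $x$ on $w$ with probability at least $1-\lambda e^{-2\lambda}$.

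*Proof:* Each of the $\lambda$ blocks fails with probability at most $e^{-2t\delta^2}=e^{-2\lambda}$. ■

## IV. Security Under Arbitrary Correlations

Fix $g$, $\tau$, $x$, and a circuit $\mathcal A$ with one output bit. Define

$$\mathrm{adv}(\mathbf e)=\big|\Pr[\mathcal A(\mathsf{iO}(P_{\mathbf e}))=1]-\Pr[\mathcal A(\mathsf{Null})=1]\big|.$$

To an adversary who does not know $y$, the sketches are correlated. We first treat independent sketches, and then reduce the general case to that one.

### A. Independent sketches

*Lemma 4.1:* Suppose Assumption A holds. Let $q$ be a polynomial, let $\lambda$ be large, and let $\mathcal A$ have size at most $q$. Let the $e_{bj}$ be independent, with arbitrary distributions $\nu_{bj}$, and suppose that

$$\frac1t\sum_{j}\mathbb E\,\gamma(w,e_{bj})\le\tau-2\delta\qquad\text{for all }b\text{ and }w.\tag{1}$$

Then $\mathbb E\,\mathrm{adv}(\mathbf e)<1/q$.

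*Proof:* Suppose that $\mathbb E\,\mathrm{adv}(\mathbf e)\ge\varepsilon=1/q$ for some choice of the data, for infinitely many $\lambda$. We will invert the function $f$ of Theorem 2.1. The plan is to encode a string $\alpha$ in the sketches, so that any guess passing all blocks gives a short list containing $\alpha$.

*Tables.* Let $m$ be the power of two in $[N,2N)$. Draw $T_{bjc}\sim\nu_{bj}$ independently for all $b$, $j$, and $c\in[m]$. For fixed $b$ and $w$, the inequality

$$\frac1{tm}\sum_{j,c}\gamma(w,T_{bjc})\le\tau-\delta\tag{2}$$

fails with probability at most $e^{-2\lambda m}$. Hence (2) holds for all $b$ and $w$, except with probability $\lambda2^Ne^{-2\lambda m}\le\lambda2^{-\lambda}$.

*Hashing.* Independently of $T$, choose for each $b$ a $2N$-wise independent function $h_b:\{0,1\}^b\to[m]^t$. A random polynomial of degree less than $2N$ over the field of size $m^t$ will do. For $\beta\in\{0,1\}^b$, define the block

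$$E_b(\beta)=\big(T_{b,j,h_b(\beta)_j}\big)_{j\le t}.$$

Fix $b$, $w$, and tables satisfying (2). Over the choice of $h_b$, the guess $w$ passes a given $E_b(\beta)$ with probability at most $e^{-2\lambda}$. So it passes $E_b(\beta)$ for $2N$ distinct strings $\beta$ with probability at most

$$(2^\lambda e^{-2\lambda})^{2N}\le2^{-2\lambda N}.$$

Call $(T,h)$ *sparse* if, for every $b$ and $w$, fewer than $2N$ strings $\beta$ give a block that $w$ passes. By a union bound, $(T,h)$ is sparse except with probability $2\lambda2^{-\lambda}$.

*Encoding.* For $\alpha\in\{0,1\}^\lambda$, let $\mathbf e(\alpha)$ have $b$th block $E_b(\alpha_1\dots\alpha_b)$. For fixed $\alpha$ and $h$ and random $T$, the sequence $\mathbf e(\alpha)$ has exactly the law of $\mathbf e$. We can therefore fix a sparse $(T,h)$ with $\mathbb E_\alpha\,\mathrm{adv}(\mathbf e(\alpha))\ge\varepsilon/2$. At least an $\varepsilon/4$ fraction of the strings $\alpha$ then satisfy

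$$\mathrm{adv}(\mathbf e(\alpha))\ge\varepsilon/4.\tag{3}$$

The inverter receives $(T,h)$, $\gamma$, $\tau$, $x$, and $\mathcal A$ as advice. The distributions $\nu_{bj}$ need not be efficiently samplable.

*Inversion.* Given $f$ and $v=f(\alpha)$, the inverter builds a circuit $P_{v,i}$ for each $i\le\lambda$. On input $w$, this circuit does the following.

1. Let $B_0$ contain the empty string.
2. For $b=1,\dots,\lambda$, let $B_b$ consist of the one-bit extensions $\beta$ of strings in $B_{b-1}$ such that $w$ passes $E_b(\beta)$.
3. Output $x$ if some $\beta\in B_\lambda$ has $f(\beta)=v$ and $\beta_i=1$. Otherwise output $\bot$.

Sparseness gives $|B_b|<2N$ on every input. So the circuit has size a fixed polynomial in $N$, and we pad it to the size of $P_\bot$.

Observe that $\alpha\in B_\lambda$ exactly when $w$ passes every block of $\mathbf e(\alpha)$. If $f$ is injective, then $P_{v,i}$ is equivalent to $P_{\mathbf e(\alpha)}$ when $\alpha_i=1$, and to $P_\bot$ when $\alpha_i=0$.

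Using polynomially many samples, the inverter estimates

$$\Pr[\mathcal A(\mathsf{iO}(P_{v,i}))=1]-\Pr[\mathcal A(\mathsf{Null})=1]$$

to within $\varepsilon/16$, with failure probability $2^{-\lambda}$. It declares $\alpha_i=1$ if the estimate exceeds $\varepsilon/8$ in absolute value.

Suppose that $\alpha$ satisfies (3). By the security of iO, the true absolute difference is at least $\varepsilon/4-\mathrm{negl}(\lambda)$ when $\alpha_i=1$, and is negligible otherwise. So the inverter recovers all of $\alpha$ with probability at least $\varepsilon/4-\mathrm{negl}(\lambda)$, a contradiction. ■

### B. Removing correlations

The next lemma is unconditional. It says that a test which noticeably accepts correlated sketches also noticeably accepts independent ones, once we reveal a bounded hint about $Y$ and fix a few coordinates. The length of the hint does not depend on the acceptance probability $\varepsilon$. This independence is what will let one value of $k$ serve against all polynomial-size adversaries.

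A *restriction* $\rho$ assigns sketches to some of the $\ell$ coordinates, and $|\rho|$ is the number of assigned coordinates. For a function $a$ of $\ell$ sketches, let $a(\rho,\nu)$ be its expectation when the assigned coordinates follow $\rho$ and the others are drawn independently from $\nu$.

*Lemma 4.2:* Let $a:(\{0,1\}^s)^\ell\to[0,1]$ and $\varepsilon>0$. Suppose that $a(\emptyset,S_y)\ge\varepsilon$ for every possible value $y$ of $Y$. Then there is a random variable $\Theta$, jointly distributed with $Y$ and taking at most $2^{10^9s^2\ell^4}$ values, with the following property. Put

$$\nu_\theta=\sum_y\Pr[Y=y\mid\Theta=\theta]\,S_y.$$

With probability at least $1/2$ over $\theta$, there is a restriction $\rho$ such that

$$|\rho|\le\log(1/\varepsilon)\qquad\text{and}\qquad a(\rho,\nu_\theta)\ge\varepsilon/10.$$

*Proof:* We turn $a$ into a test that accepts with constant probability, and then make its samples independent up to a constant error.

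*Choosing the restriction.* For each $y$, choose $\rho_y$ to maximize $2^{-|\rho|}a(\rho,S_y)$, and let $\mu_y=a(\rho_y,S_y)$. Comparison with the empty restriction gives $2^{-|\rho_y|}\mu_y\ge\varepsilon$. Thus $\mu_y\ge\varepsilon$ and $|\rho_y|\le\log(1/\varepsilon)$. By maximality, any extension $\rho'$ of $\rho_y$ to $d$ more coordinates satisfies

$$a(\rho',S_y)\le2^d\mu_y.\tag{4}$$

*Amplifying the test.* Let $M=100\ell$, and let $F$ be an $\ell\times M$ array of sketches. A *selection* chooses one entry from each row that $\rho$ leaves unassigned. Let $U(\rho,F)$ be the average of $a$ over all selections, with the assigned coordinates filled in from $\rho$.

Fix $y$, and let the entries of $F$ be independent with law $S_y$. Then $\mathbb E\,U(\rho_y,F)=\mu_y$.

Consider two selections that choose the same column in exactly $d$ rows. Given the $d$ shared entries, their values of $a$ are independent and have a common mean $\xi$. We have $\mathbb E\xi=\mu_y$, and $\xi\le2^d\mu_y$ by (4). The expected product of the two values is therefore at most $2^d\mu_y^2$.

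Two random selections agree in each unassigned row independently with probability $1/M$. Hence

$$\mathbb E\,U(\rho_y,F)^2\le(1+1/M)^\ell\mu_y^2\le e^{1/100}\mu_y^2.$$

Chebyshev's inequality now gives

$$\Pr[U(\rho_y,F)\ge\varepsilon/2]\ge1-4(e^{1/100}-1)\ge0.95.\tag{5}$$

*Choosing the hint.* Given $Y$, draw $E_1,E_2,\dots$ independently from $S_Y$. Define

$$\Theta_r=(\rho_Y,E_1,\dots,E_r),\qquad\eta_r=H(E_{r+1}\mid\Theta_r).$$

Given $\Theta_r=\theta$, each later sample has law $\nu_\theta$. Consequently $\eta_{r+1}\le H(E_{r+2}\mid\Theta_r)=\eta_r$. Also $0\le\eta_r\le s$.

Put $n_0=\ell M$ and $Q=10^4sn_0$. Some $r\in\{0,n_0,\dots,(Q-1)n_0\}$ satisfies $\eta_r-\eta_{r+n_0}\le s/Q$. We take $\Theta=\Theta_r$. Since $r\le10^8s\ell^4$, the number of its values is at most

$$(2^s+1)^\ell\,2^{sr}\le2^{10^9s^2\ell^4}.$$

Arrange the next $n_0$ samples as an array $F$. Let $F'$ be an array whose entries, given $\Theta=\theta$, are independent with law $\nu_\theta$. The relative entropy of $(\Theta,F)$ with respect to $(\Theta,F')$ is

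$$\begin{array}{lll}
&n_0\eta_r-H(F\mid\Theta)&\\
=&n_0\eta_r-\sum_{i=0}^{n_0-1}\eta_{r+i}&\text{(chain rule)}\\
\le&n_0(\eta_r-\eta_{r+n_0})&\text{(monotonicity)}\\
\le&10^{-4}.&\text{(choice of }r\text{)}
\end{array}$$

The two laws are thus within total variation $0.01$. The restriction $\rho_Y$ is part of $\Theta$, so (5) gives

$$\Pr[U(\rho_Y,F')\ge\varepsilon/2]\ge0.94.$$

Now fix a value $\theta$, with restriction $\rho$. The conditional mean of $U(\rho,F')$ is $a(\rho,\nu_\theta)$. If this mean is below $\varepsilon/10$, Markov's inequality bounds the conditional probability of $U\ge\varepsilon/2$ by $1/5$. Therefore $a(\rho,\nu_\theta)\ge\varepsilon/10$ with probability at least $0.94-0.2>1/2$. ■

### C. From attacks to guesses

We can now prove the main theorem.

*Theorem 4.3 (Lock Theorem):* Suppose Assumption A holds, and let $N$ and $q$ be polynomials. For large $\lambda$, the following holds for every $g$ with an $s$-bit sketch, every $\tau$ and $x$, and every circuit $\mathcal A$ of size at most $q$. There is a list $\Lambda$ of at most $2^k$ guesses, where $k=s^2\lambda^{17}$, such that every secret $y$ with

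$$\big|\Pr[\mathcal A(\mathsf{Lock}(y,\tau,x))=1]-\Pr[\mathcal A(\mathsf{Null})=1]\big|\ge1/q\tag{6}$$

satisfies $g(w,y)\ge\tau-4\delta$ for some $w\in\Lambda$.

*Proof:* Say that $w$ *covers* $y$ if $g(w,y)\ge\tau-4\delta$. Put $\varepsilon=1/q$ and $\kappa=10^9s^2\lambda^{16}$. Let $Y$ be uniform on any nonempty set of secrets satisfying (6). We first show that one guess covers at least a $\delta2^{-\kappa-1}$ fraction of that set.

By the triangle inequality, each such $y$ has $\mathrm{adv}(\emptyset,S_y)\ge\varepsilon$. Apply Lemma 4.2 with $a=\mathrm{adv}$, and call $\theta$ *good* if it has a restriction $\rho$ as in that lemma.

For a good $\theta$, the pair $(\rho,\nu_\theta)$ describes independent sketches, some of them constant, with expected advantage at least $1/(10q)$. By Lemma 4.1 applied to the polynomial $10q$, condition (1) fails for some block and some guess $w_\theta$.

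The constant sketches contribute at most $(\log q)/t\le\delta$ to the mean score of that block. It follows that

$$\mathbb E[g(w_\theta,Y)\mid\Theta=\theta]=\mathbb E_{e\sim\nu_\theta}\gamma(w_\theta,e)>\tau-3\delta.$$

Since $0\le g\le1$, the guess $w_\theta$ covers $Y$ with conditional probability at least $\delta$. Thus

$$\sum_{\theta\text{ good}}\Pr[w_\theta\text{ covers }Y]\ge\sum_{\theta\text{ good}}\Pr[\Theta=\theta,\ w_\theta\text{ covers }Y]\ge\delta/2.$$

There are at most $2^\kappa$ terms, which proves the claim.

Now start with all secrets satisfying (6), and repeatedly apply the claim to those not yet covered. There are at most $2^N$ secrets, so none remains after $\lambda N2^{\kappa+1}$ steps. This number is at most $2^k$ for large $\lambda$. ■

No prior or channel appears in the theorem, so it applies to all of them.

*Corollary 4.4:* In the setting of Theorem 4.3, let $(Y,Z)$ have any joint distribution, and let $X$ be an independent uniform $\lambda$-bit string. Define

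$$\omega=\max_{w(\cdot)}\Pr[g(w(Z),Y)\ge\tau-4\delta].$$

Every circuit of size $q$ distinguishes $(Z,X,\mathsf{Lock}(Y,\tau,X))$ from $(Z,X,\mathsf{Null})$ with advantage at most $1/q+2^k\omega$.

*Proof:* Hard-wire $(z,x)$ into the circuit, and take the list $\Lambda_{z,x}$ given by the theorem. By a union bound over list positions, $\Lambda_{Z,X}$ covers $Y$ with probability at most $2^k\omega$. For every uncovered triple $(y,z,x)$, the advantage is below $1/q$. ■

For the register of Section I, take $\tau=7/8$ and $\lambda=\lceil n^{0.0005}\rceil$. Then $k=o(n^{0.01})$, and the lock is the promised note.

## V. An Additive Equivalence

We now express the Lock Theorem in terms of Dalenius vulnerability. As in [2], the adversary learns of the correlation through auxiliary information.

*Definition 5.1:* A *correlator* is a randomized map from $y$ to a secret $X$ and a public string $L$. Its coins are independent of those of the channel. Its *computational Dalenius vulnerability* is

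$$DV^q[\psi,C]=\max\Pr[\mathcal A_Z(L)=X],$$

where the maximum is over all families $(\mathcal A_z)$ of circuits of size at most $q$.

The adversary may process the channel output without limit, since only its processing of $L$ is bounded. If we remove that bound too, we get the Dalenius Bayes vulnerability of [1], averaged over the correlations obtained by conditioning on $L$.

The *lock correlator* for $g$ chooses $X\in\{0,1\}^\lambda$ and $\tau\in\{\delta,2\delta,\dots,1\}$ uniformly, and publishes $L=\mathsf{Lock}(y,\tau,X)$. Below, $q$ is any polynomial large enough to evaluate a lock.

*Theorem 5.1:* Suppose Assumption A holds and $\lambda$ is large. If $g$ has an $s$-bit sketch, then its lock correlator satisfies, for every prior $\psi$ and every channel $C$,

$$V_g[\psi,C]-3\delta\ \le\ DV^q[\psi,C]\ \le\ V_g^{K}[\psi,C]+5\delta,\qquad K=2^{2k}.$$

*Proof:* For the lower bound, evaluate $L$ on an optimal guess $w_z$. The event $\tau\le g(w_z,y)-\delta$ has probability at least $g(w_z,y)-2\delta$. By Lemma 3.1, this adversary succeeds with probability at least $V_g[\psi,C]-2\delta-\lambda e^{-2\lambda}$.

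For the upper bound, fix a family $(\mathcal A_z)$. For each $z$, $\tau$, and $x$, apply Theorem 4.3 to the circuit that tests whether $\mathcal A_z(L)=x$. Use a polynomial that exceeds both $2\lambda$ and the size of this test. Let $\Lambda_z$ be the union of the resulting lists over $\tau$ and $x$, which we may take to be nonempty. Its size is at most $\lambda2^{\lambda+k}\le K$.

Put $u(y,z)=\max_{w\in\Lambda_z}g(w,y)$. The event $\tau\le u(y,z)+4\delta$ has probability at most $u(y,z)+4\delta$. Outside this event, every $x$ satisfies

$$\Pr[\mathcal A_z(\mathsf{Lock}(y,\tau,x))=x]\le\Pr[\mathcal A_z(\mathsf{Null})=x]+\delta/2.$$

The average of the right side over $x$ is at most $2^{-\lambda}+\delta/2\le\delta$. Averaging over $(y,z)$ completes the proof. ■

For independent runs the extra tries are of no use, and we can drop the sketch hypothesis.

*Corollary 5.2:* Suppose Assumption A holds, and let $N_0\ge\lambda$ be a polynomial. Let $g$ be any gain function on $N_0$-bit guesses and secrets that is computed with at most $N_0$ gates. There is a polynomial-time correlator on $n=\mathrm{poly}(\lambda)$ secrets such that, for large $\lambda$ and all $\psi$ and $C$,

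$$\big|DV^q[\psi^n,C^n]-V_g[\psi,C]\big|\le6/\lambda.$$

*Proof:* Let $n$ be the least power of two with $n\ge4N_0^2\lambda^{20}$. The gain function $\bar g(w,y)=\frac1n\sum_ig(w_i,y_i)$ has a sketch of length $N_0+\log n\le2N_0$, for a suitable polynomial $N$. Hence $k\le n/\lambda^3$. Guessing each coordinate optimally gives $V_{\bar g}[\psi^n,C^n]\ge V_g[\psi,C]$.

Given the outputs, the secrets $y_i$ are independent. Each guess has conditional mean gain at most the average of the $n$ posterior vulnerabilities, and this average has expectation $V_g[\psi,C]$. The maximal inequality of Section II gives

$$V_{\bar g}^{K}[\psi^n,C^n]\le V_g[\psi,C]+\sqrt{(k\ln2)/n}\le V_g[\psi,C]+\delta.$$

Now apply Theorem 5.1 to $\bar g$. ■

Applying the corollary also to a channel that leaks nothing, we find that additive Dalenius leakage equals additive $g$-leakage to within $12/\lambda$. No normalizing constant remains.

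### A. Consequences for refinement

If $C\sqsubseteq_\circ D$, then $DV^q[\psi^n,D^n]\le DV^q[\psi^n,C^n]$ for every correlator, since an observer of $C^n$ can simulate $D^n$. If refinement fails, the breach can be nearly total.

*Corollary 5.3:* Suppose Assumption A holds, and let $C\not\sqsubseteq_\circ D$ be fixed channels. There are a prior $\psi$ and a polynomial-time correlator on $n=\mathrm{poly}(\lambda)$ secrets such that $DV^q[\psi^n,D^n]\to1$ and $DV^q[\psi^n,C^n]\to0$.

*Proof:* By the Coriaceous Theorem and continuity, there are a prior $\psi$, a dyadic-valued $g$, and a rational $c$ with $V_g[\psi,C]<c<V_g[\psi,D]$. Let $g'$ be the gain function on $\lambda$-tuples that pays 1 if the average gain is at least $c$, and 0 otherwise.

The law of large numbers gives $V_{g'}[\psi^\lambda,D^\lambda]\to1$. Under $C$, the average posterior vulnerability concentrates below $c$. Hoeffding's inequality, applied conditionally on the outputs, then gives $V_{g'}[\psi^\lambda,C^\lambda]\to0$. Apply Corollary 5.2 to $g'$. ■

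### B. The role of computation

Corollary 5.2 is false for unbounded adversaries. The reason is a known obstruction to wiretap coding [9], [10].

*Example 5.1:* Let $Y$ be a uniform $m$-bit string, and let $g$ pay 1 for a guess within distance $m/8$. Let $D$ flip each bit with probability $0.1$, and let $C$ erase each bit with probability $0.3$. For large $m$, the $g$-vulnerability is at least $0.9$ under $D$ and at most $0.1$ under $C$.

Suppose that some correlator on $n$ secrets gives an unbounded adversary success at least $0.8$ under $D^n$ and at most $0.2$ under $C^n$. Publish a uniformly random Boolean function $\phi$, and consider the entropy of $\phi(X)$ given $(Z,L,\phi)$.

Under $D^n$ this bit is guessed with error at most $0.1$, so the entropy is below $0.47$. Under $C^n$ its mean squared bias is the expected collision probability of the posterior of $X$, which is at most $0.2$. A bit of bias $b\in[-1,1]$ has entropy at least $1-b^2$, so the entropy is at least $0.8$.

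However, erasing with probability $e$ is *less noisy* than flipping with probability $p$ whenever $e\le4p(1-p)$, and this relation is preserved by products [11]. Less noisy means that every variable correlated with the input has conditional entropy no larger under $C^n$ than under $D^n$. Applying this for each value of $(L,\phi)$ gives a contradiction.

The Lock Theorem also implies witness encryption [12]. To see this, let $\gamma(w,e)$ indicate that $w$ satisfies a given formula, and take $\tau=1/2$. A satisfying assignment opens the lock. If the formula is unsatisfiable, no secret can be covered, so $x$ is hidden.

## VI. Fuzzy Extractors for All Priors

A *fuzzy extractor* [13] consists of polynomial-time algorithms $\mathsf{Gen}$ and $\mathsf{Rep}$. Given $y\in\{0,1\}^n$, $\mathsf{Gen}$ outputs a key $X$ and a public helper $L$. The scheme is *correct to radius $r$* if, for all fixed $y$ and $w$ with $d(w,y)\le r$, we have $\mathsf{Rep}(L,w)=X$ except with negligible probability. It is *secure for $(Y,Z)$* if $X$ is pseudorandom given $(Z,L)$.

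The natural measure of a source is its *fuzzy min-entropy* [14]:

$$H^{\mathrm{fuzz}}_r(Y\mid Z)=-\log\max_{w(\cdot)}\Pr[d(w(Z),Y)\le r].$$

This is the negative logarithm of a $g$-vulnerability. Security is impossible unless it is superlogarithmic. We ask for one scheme that is secure for every source on which it is large enough.

### A. Sketchable metrics

An *$(r,r')$-protocol of length $s_0\ge1$* is a polynomial-time protocol with shared random coins, in which the holder of $y$ sends $s_0$ bits to the holder of $w$. The receiver accepts with probability at least $0.9$ if $d(w,y)\le r$, and at most $0.1$ if $d(w,y)>r'$.

*Theorem 6.1:* Suppose Assumption A holds, and fix $\epsilon>0$. If a metric on $\{0,1\}^n$ has an $(r,r')$-protocol of length $s_0$, then there is a fuzzy extractor, correct to radius $r$, that is secure for every $(Y,Z)$ with

$$H^{\mathrm{fuzz}}_{r'}(Y\mid Z)\ge s_0^2\,n^\epsilon.$$

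The key has $n^{\Omega(\epsilon)}$ bits, and the source need not be efficiently samplable.

*Proof:* Put $\lambda=\lceil n^{\epsilon/20}\rceil$. Following Newman [15], $\mathsf{Gen}$ draws a table of independent coin strings for the protocol. The number of entries is the least power of two that is at least $200n$.

By Hoeffding's inequality and a union bound over pairs $(w,y)$, the following holds except with probability $2\cdot4^ne^{-4n}$. For every pair, using a random table entry changes the acceptance probability by at most $0.1$. Fix such a table.

Let the sketch consist of a random table index and the corresponding message, and let $\gamma$ be the receiver's decision. Then $s\le s_0+\log n+9$. The resulting gain is at least $0.8$ within distance $r$, and at most $0.2$ beyond distance $r'$.

$\mathsf{Gen}$ outputs a uniform $\lambda$-bit key $X$ and $L=\mathsf{Lock}(y,1/2,X)$. $\mathsf{Rep}$ evaluates $L$ on $w$. Correctness follows from Lemma 3.1.

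For large $n$ we have $k+\lambda\le s_0^2n^\epsilon$ and $1/2-4\delta>0.2$. Thus $2^k\omega\le2^{-\lambda}$ in Corollary 4.4. That corollary holds for every polynomial $q$, so $(Z,X,L)$ is computationally indistinguishable from $(Z,X,\mathsf{Null})$. In the latter triple, $X$ is uniform and independent of the rest. ■

*Corollary 6.2:* Suppose Assumption A holds, and fix $\epsilon>0$. For the Hamming metric and any integer radius $1\le r\le n$, there are fuzzy extractors correct to radius $r$ with each of the following guarantees.

1. For a fixed $\beta\in(0,1]$, security for every source with $H^{\mathrm{fuzz}}_{(1+\beta)r}(Y\mid Z)\ge n^\epsilon$.
2. Security for every source with $H^{\mathrm{fuzz}}_{r}(Y\mid Z)\ge r^{4/5}n^\epsilon$.

*Proof:* We use the protocol of Kushilevitz, Ostrovsky, and Rabani [16]. Take the parity of a random set that contains each coordinate independently with probability $1/(4r)$. Strings at distance $d$ have different parities with probability

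$$\tfrac12\big(1-(1-\tfrac1{2r})^d\big).$$

This expression increases with $d$, and it rises by at least $\beta/12$ between $r$ and $(1+\beta)r$. So $O(\beta^{-2})$ parities give an $(r,(1+\beta)r)$-protocol. Theorem 6.1, with $\epsilon/2$, proves the first part.

For the second part, take $\beta=r^{-1/5}$, so that $s_0^2=O(r^{4/5})$. A ball of radius $(1+\beta)r$ is covered by the balls of radius $r$ whose centers lie within $\beta r$ of its center. There are at most $(n+1)^{\beta r}$ of these. Hence

$$H^{\mathrm{fuzz}}_{(1+\beta)r}\ge H^{\mathrm{fuzz}}_r-r^{4/5}\log(n+1),$$

and Theorem 6.1 applies again with $\epsilon/2$. ■

The first part also holds for Euclidean distance between integer vectors with polynomially bounded entries, using the $O(\beta^{-2}\log n)$-bit sketches of [17].

### B. A limit at the exact radius

We might hope for entropy $n^\epsilon$ with no slack in the radius. The next theorem rules out a black-box proof of this, for any construction. It uses the method of simulatable attackers [18] and needs no cryptographic assumption.

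*Theorem 6.3:* There is a constant $c>0$ with the following property. Let $(\mathsf{Gen},\mathsf{Rep})$ be correct to Hamming radius $n/4$, and let $q$ be a polynomial. There is a polynomial $q'$ such that, for large $n$, there are a source with $H^{\mathrm{fuzz}}_{n/4}(Y\mid Z)\ge cn^{2/3}$ and a randomized oracle $\mathcal O$ satisfying the following.

1. Given $(Z,L)$, the oracle guesses the first key bit with probability at least $0.55$.
2. For every inputless randomized oracle circuit $\Gamma$ of size $q$, there is a randomized circuit $\mathcal O'$ of size $q'$ with $|\Pr[\Gamma^{\mathcal O}=1]-\Pr[\Gamma^{\mathcal O'}=1]|\le1/q$.

*Proof:* We keep only the first key bit. Let $\sigma$ be the power of two in $[n^{-1/3},2n^{-1/3})$. Put $p_0=1/4-\sigma$ and $p_1=1/4+\sigma$. Define

$$u_j(L,y)=\Pr[\mathsf{Rep}(L,w)=1],$$

where $w$ is obtained by flipping each bit of $y$ independently with probability $p_j$. Say that $y$ *explains* $L$ if $|u_0(L,y)-u_1(L,y)|\ge1/8$.

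*Few strings explain a helper.* Fix any $L$. Suppose that the set where $u_0-u_1\ge1/8$ has density $2^{-b}$, and let $Y'$ be uniform on it. Its two noisy versions are then at total variation distance at least $1/8$.

We can generate them as follows. Copy $Y'$ on a random set $I$ that contains each coordinate independently with probability $1/2-2\sigma$. For $p_1$, fill the other coordinates uniformly. For $p_0$, flip each of the other bits of $Y'$ with probability $(1-\xi)/2$, where $\xi=4\sigma/(1/2+2\sigma)\le8\sigma$.

Given $(I,Y'_I)$, the other bits of $Y'$ have expected relative entropy at most $b$ from uniform, by the chain rule. Flipping them as above multiplies relative entropy from uniform by at most $\xi^2$ [19]. Pinsker's inequality gives $1/64\le32\sigma^2b$.

The same argument applies to $u_1-u_0$. So, for large $n$, the strings explaining $L$ have density at most $2^{-\Delta}$, where $\Delta=1/(3000\sigma^2)$.

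*A first source.* Let $Y$ be uniform. Obtain $Z$ by flipping its bits with probability $p_1$, conditioned on the number of flips lying in $[(1/4+\sigma/2)n,\ n/3]$. This condition has probability $1-o(1)$.

Consider a guess that differs from $Z$ in $j$ places. It is within $n/4$ of $Y$ only if at least $j/2+\sigma n/4$ of those places were flipped. This is impossible for $j=0$. For $j>0$, condition on the number of flips and use Hoeffding's inequality without replacement. The probability is at most

$$\exp\big(-2(j/6+\sigma n/4)^2/j\big)\le e^{-\sigma n/3}.$$

So this source has fuzzy min-entropy $\Omega(n^{2/3})$. If $\mathsf{Rep}(L,Z)$ guesses the key with probability at least $0.55$, it serves as both $\mathcal O$ and $\mathcal O'$, and we are done.

Otherwise, take $Y$ uniform and $(X,L)\leftarrow\mathsf{Gen}(Y)$. Noise $p_1$ recovers the key with probability at most $0.55+o(1)$. Noise $p_0$ recovers it with probability $1-o(1)$, by correctness. Hence $\mathbb E|u_0-u_1|\ge0.45-o(1)$, and for large $n$,

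$$\Pr[|u_0-u_1|\ge1/4]\ge0.26,\qquad\Pr[|u_0-X|\le0.1]=1-o(1).\tag{7}$$

*A second source.* Choose $m=2^{\lfloor\Delta/2\rfloor}$ independent uniform strings $y_1,\dots,y_m$. The source is a uniform entry of this list, and $Z$ is empty. A ball of radius $n/4$ has density at most $2^{-0.18n}$. So some ball contains six entries with probability at most $2^nm^62^{-1.08n}=o(1)$. Outside this event, the fuzzy min-entropy is at least $\log(m/5)=\Omega(n^{2/3})$.

On query $L$, the oracle $\mathcal O$ estimates each $u_j(L,y_i)$ to within $1/32$. Each estimate uses $O(n)$ samples and fails with probability at most $2^{-n}$. The oracle finds the first $i$ whose two estimates differ by at least $3/16$, and returns its estimate of $u_0(L,y_i)$ rounded to a bit. If there is no such $i$, it returns a random bit.

When the estimates are accurate, only an entry that explains $L$ can be selected. A helper generated from one entry is independent of the others, so another entry explains it with probability at most $m2^{-\Delta}=o(1)$. By (7), the success probability of $\mathcal O$, averaged over lists, is at least $0.63-o(1)$. It is therefore at least $0.55$ for at least a tenth of the lists.

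*Simulation.* For $I\subseteq[m]$, let $\mathcal O_I$ examine only the entries indexed by $I$. Suppose that circuits of size $q$ have descriptions of $a=\mathrm{poly}(n)$ bits, and put $R=a+n$. Call a list *exceptional* if some $\Gamma$ of size $q$ has this property: for every $I$ with $|I|<R$, the run $\Gamma^{\mathcal O_I}$ makes a query explained by an entry outside $I$ with probability at least $1/(2q)$.

Consider the following attempt to guess $R$ entries without seeing the list. Choose a description of $\Gamma$ at random. In each of $R$ rounds, run $\Gamma$ with the oracle built from the entries guessed so far. Then choose a random query, a random new index, and a random string that explains the query. Give up if there is no such choice.

For an exceptional list, all the guesses are correct with probability at least

$$2^{-a}\left(\frac{2^{\Delta-n}}{2q^2m}\right)^R.$$

For a random list, they are all correct with probability at most $2^{-nR}$. So the fraction of exceptional lists is at most $2^a(2q^2m2^{-\Delta})^R\le2^{-n}$.

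Fix a nonexceptional list with the required entropy and success probability. For each $\Gamma$ there is a set $I$, with $|I|<R$, for which the stated property fails. Run $\Gamma^{\mathcal O}$ and $\Gamma^{\mathcal O_I}$ with the same coins. They differ with probability at most $1/(2q)+2qm2^{-n}\le1/q$. The oracle $\mathcal O_I$ has polynomial size, so we can take it as $\mathcal O'$. ■

To apply the theorem, let $\Gamma$ be a reduction playing against an efficient challenger. The game might be to invert a one-way function, or to distinguish obfuscations of two fixed equivalent circuits. If the reduction wins using $\mathcal O$, it also wins using the efficient circuit $\mathcal O'$, so the assumption was already false. This holds even if the reduction has advice that depends on the source.

At radius $n/4$, the entropy exponent attainable by polynomial-size black-box reductions from Assumption A thus lies between $2/3$ and $4/5$.

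## VII. Related Work

The justification of refinement through Bayes vulnerability in context is due to McIver, Meinicke, and Morgan [20]. Bordenabe and Smith [1] gave the Dalenius version that we start from, and [21] extends it to programs that update their state. Dwork and Naor [2] used fuzzy extractors to turn a useful release into a privacy breach. Our locks play the same role for sketched gain functions, with one construction for all priors and channels.

Fuller, Reyzin, and Smith [14] introduced fuzzy min-entropy. They showed that it suffices for key extraction from a known distribution, but not, information-theoretically, from all distributions at once. Bitansky, Canetti, Kalai, and Paneth [22] obtain a universal computational construction from virtual grey-box obfuscation, which they base on semantically secure graded encodings. Their result needs only superlogarithmic entropy and no slack. Theorem 6.1 has weaker parameters but uses only iO and one-way functions, and Theorem 6.3 shows that some loss is necessary for black-box reductions. Canetti et al. [23] lock a key under random samples of the source, which is an antecedent of our use of sketches. Their scheme handles structured sources and sublinear error rates.

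Ishai, Korb, Lou, and Sahai [9] discovered that failure of refinement permits computational wiretap coding, given ideal obfuscation. Ishai, Jain, Lou, Sahai, and Zhandry [10] obtained this from iO and injective pseudorandom generators for memoryless channels with binary input. Corollary 5.3 is a Dalenius form of their phenomenon. Lemma 4.1 builds on the idea in [10] of replacing a proximity test by a list decoder followed by a cryptographic check. Its bit-by-bit inversion follows Boyle, Chung, and Pass [24]. Our main advance is Theorem 4.3, which needs no independence in either the source or the channel.

Lemma 4.2 combines known techniques. Maximizing over restrictions appears in work on dense sources [25] and spread families [26]. Conditioning on samples to reduce correlation appears in [27] and [28]. We join the two by a second-moment argument, so that the hint length does not depend on the adversary's advantage. Theorem 6.3 uses the framework of Wichs [18], a shift of correlation like that in [29], and a counting argument in the style of [30].

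## VIII. Conclusion

Under iO and one-way functions, an advantage in a sketched gain function can be turned into disclosure of a correlated secret, with no knowledge of the prior or the channel. The condition is that the weaker observer cannot approach the threshold even with $2^{s^2\mathrm{poly}(\lambda)}$ tries. This gives an additive Dalenius equivalence for independent runs, and fuzzy extractors for all sources of sufficient fuzzy min-entropy.

These are feasibility results, and the polynomials are far too large for practice. It remains open to close the gap between the exponents $2/3$ and $4/5$, and to determine whether witness encryption can replace iO in the Lock Theorem.
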